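# Minimal Order of Bounded-Gain Adaptive Safety Filters for a Class of Systems with Parametric Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many differential equations an adaptive safety filter needs in order to be safe at all times and to converge to the filter designed with the true parameters. We answer this for deterministic continuous filters of bounded gain on a noise-free benchmark, in which $p$ unknown parameters multiply an exogenous regressor in $\mathbb R^p$ and the barrier's derivative is measured. If convergence must be uniform over linear images of persistently exciting regressors, the least order is exactly $p(p+3)/2$, the order of recursive least squares. Safety alone needs order $0$, and convergence alone needs order $p$. Below the threshold, no safe filter improves on the worst-case distance to the boundary of a first-order disturbance observer with the same gain by more than an absolute factor. If convergence is required only on time average, the least order of a safe time-varying filter with bounded state is $p^2/4+O(p)$.

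**Keywords:** Safety-critical control; Control barrier functions; Adaptive control; Dynamic order; Fundamental limitations

## 1. Introduction

A control barrier function (CBF) turns a state constraint into an inequality on the input. The associated quadratic program (CBF-QP) changes a nominal input only as much as this inequality requires [1]. When the model has unknown parameters, the filter must add a margin, and the margin keeps the system away from states that are in fact safe.

Adaptive control reduces the effect of unknown parameters by adding states to the controller. With $p$ parameters, a gradient law uses $p$ ordinary differential equations (ODEs). Recursive least squares (RLS) uses $p(p+3)/2$, because it also propagates a symmetric matrix [2]. Reducing the number of states is a classical goal, and for a large class of stabilization problems one estimate per parameter suffices [3].

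Adaptive CBFs were introduced in [4]. Their conservatism has since been reduced by set-membership identification [5], concurrent learning [6], and RLS with set-valued estimates [7]. It vanishes under persistent excitation in [8], and under event-triggered batch least squares without excitation in [9]. The methods of [5]–[9] all use a matrix or a record of data. Wang and Xu [10] go in the opposite direction. They obtain singularity-free safety with two scalar adaptive laws per input channel, whatever the number of parameters, and they emphasize this saving in their Remark 4. They address the remaining conservatism with a separate dataset.

This raises a question: *how few ODEs can a safe filter have if its conservatism is to vanish?* We answer it for continuous filters of bounded gain on a benchmark with the structure considered in [10]. Table 1 gives the answer. Safety and convergence each need at most $p$ states, but together they need quadratically many. The reason is that a filter operating on the boundary of the safe set must remember which regressor directions it has never seen.

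| Requirement | Least order | Reference |
|---|---|---|
| Safe | $0$ | Section 2.3 |
| Uniformly exact | $p$ | Proposition 1 |
| Safe and exact on average, with bounded state | $p^2/4+O(p)$ | Theorems 3 and 4 |
| Safe and uniformly exact | $p(p+3)/2$ | Theorem 1 and Corollary 1 |

*Table 1. Least orders for the benchmark (2) under Assumption 1. The terms are defined in Section 2.3.*

We know of no earlier lower bound on the order of an adaptive safety filter. The limitation on safe adaptation in [11] concerns the information that safe experiments provide, with unrestricted memory. The closest result is that of Jenkinson Alvarez [12]: a continuous summary from which ridge regression can be continued exactly needs as many coordinates as the Gram matrix and moment vector. That result prescribes the estimator. Ours prescribes only closed-loop behavior, allows a nonzero error, and derives the quadratic order from safety.

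Several tools are borrowed. Grassmannian packings give quadratic bit-memory bounds for streaming linear prediction in [13]. Antipodal arguments against continuous encodings are standard in approximation theory [14]. Learners that must recognize unexplored directions appear in [15], and adaptation by dense search appears in [16].

Section 2 formulates the problem. Section 3 determines the least order for uniform convergence, and Section 4 treats convergence on average. Section 5 gives examples and Section 6 concludes.

## 2. Preliminaries & Problem Statement

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $c_+=\max\{c,0\}$. For a symmetric matrix $X$, the matrix $X_+$ is obtained by replacing its negative eigenvalues by zero. The map $X\mapsto X_+$ is continuous, and $X_+\succeq X$.

We use the Borsuk–Ulam theorem [17] in the following form. If $k<d$, every continuous map from the unit sphere of a $d$-dimensional normed space to $\mathbb R^k$ takes the same value at some pair of antipodal points.

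### 2.2 Control Barrier Function

Let $\mathscr C=\{x:h(x)\ge0\}$ be the safe set of a control-affine system, and let $\gamma>0$. A trajectory that starts in $\mathscr C$ and satisfies $\dot h+\gamma h\ge0$ remains in $\mathscr C$. The CBF-QP selects the input closest to a nominal input $u_d$ among those satisfying this inequality [1].

### 2.3 Problem Formulation

The systems studied in [10] have the form

$$
\begin{pmatrix}\dot x_1\\ \dot x_2\end{pmatrix}
=f(x)+f_u+\begin{pmatrix}0\\ f_\theta(x)\end{pmatrix}
+\begin{pmatrix}0\\ g(x)+g_\lambda(x)\end{pmatrix}u. \tag{1}
$$

Here $f,g$ are known, $f_u$ is unknown with known bounds, and $f_\theta,g_\lambda$ are linear in unknown parameters. We allow $f_u$ to depend on time. Our benchmark is the case $x_1=w\in\mathbb R^p$, $x_2=h\in\mathbb R$, with

$$
\dot w=f_u(t),\qquad \dot h=\theta^\top w+u,\qquad \|\theta\|\le1, \tag{2}
$$

and a fixed $h(0)=h_0\ge0$. The regressor $w$ belongs to the set $\mathscr W$ of 1-Lipschitz signals with $w(0)=0$ and $\|w(t)\|\le1$.

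Take $\gamma=1$ and $u_d=-1-h$, so that the nominal input pushes toward the boundary. The CBF-QP for the true parameter then gives

$$
u^*=-\theta^\top w-h,\qquad\text{and hence}\qquad u-u^*=\dot h+h. \tag{3}
$$

A *filter of order $k$* is a system

$$
\dot z=F(t,z,h,w,y),\qquad u=K(t,z,h,w),\qquad z(0)=z_0\in\mathbb R^k, \tag{4}
$$

where $y=\dot h-u=\theta^\top w$. The maps $F,K$ are defined for $(z,h)$ in a set $\mathscr Z\subset\mathbb R^{k+1}$, $\|w\|\le1$ and $|y|\le1$. They are continuous, apart from jumps at fixed times that do not accumulate.

**Assumption 1.** For every $\|\theta\|\le 1$ and $w\in\mathscr W$, the closed loop has a solution in $\mathscr Z$ on $[0,\infty)$. There are a constant $L\ge1$, called the *gain*, and a norm $|\cdot|_*$ on $\mathbb R^k$ such that, at equal values of $(t,w)$,

$$
\begin{aligned}
|K(z,h)-K(z',h')|&\le L\big(|z-z'|_*+|h-h'|\big),\\
|F(z,h,y)-F(z',h',y')|_*&\le L\big(|z-z'|_*+|h-h'|\big)+|y-y'|.
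\end{aligned}
$$

The solution is unique by Lemma 1 in the Appendix. We call it the *run* of $(\theta,w)$.

**Remark 1.** After rescaling the norm, these inequalities hold for every filter that is uniformly Lipschitz in $(z,h,y)$. They exclude unbounded gains and state-triggered resets such as those in [9]. Derivative data are allowed, as in [10, Section 4]. Our constructions use $y$, while our lower bounds also cover filters that do not.

Safety will be required for all regressors, but convergence only for those whose excitation is steady. Fix $T\ge4p+4$. Let $\mathscr W_T\subset\mathscr W$ consist of the signals

$$
w=Ae,\qquad A\in\mathbb R^{p\times p},\quad \|A\|\le1,\quad e\in\mathscr W,\quad
\int_t^{t+T}ee^\top\succeq I\ \text{ for all }t\ge0.
$$

The constant matrix $A$ is unknown and may be singular. A filter is called

- *safe* if $h(t)\ge0$ for all $t$, all $\theta$ and all $w\in\mathscr W$;
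- *uniformly exact* if $u(t)-u^*(t)\to0$ uniformly over $\theta$ and $w\in\mathscr W_T$;
- *exact on average* if $t^{-1}\int_0^t|u-u^*|\to0$ for each $\theta$ and each $w\in\mathscr W_T$.

For example, $u=1-h$ is a safe filter of order zero. The worst-case distance to the boundary after time $t$ is

$$
E(t)=\sup\{|h(s)|:\ s\ge t,\ \|\theta\|\le1,\ w\in\mathscr W_T\}.
$$

By Lemma 1(i) and the Arzelà–Ascoli theorem, $h$ is bounded over all runs at each fixed time. It then follows from (3) that uniform exactness implies $E(t)\to0$.

**Problem 1.** Under Assumption 1, find the least order of a safe filter for (2) that is (a) uniformly exact, or (b) exact on average with $\mathscr Z$ bounded.

## 3. Minimal Order for Uniform Exactness

Section 3.1 proves the lower bound, and Section 3.2 gives a filter that attains it. Section 3.3 considers filters that need not be safe, and uncertainty in the input coefficient.

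### 3.1 Lower Bound

A *pulse in direction $v$* is the signal $s\mapsto(1-|s-1|)v$ on $[0,2]$. Let $t_n=n(2p+2)$. On each round $[t_n,t_{n+1}]$, a *probing signal* consists of a pulse in a test direction $v_n$ with $\|v_n\|\le1$, followed by pulses in the $p$ coordinate directions.

The coordinate pulses contribute $\frac43I$ to $\int ee^\top$ over any interval of length $4p+4$. Hence $Ae\in\mathscr W_T$ for every probing signal $e$ and every $\|A\|\le1$.

**Theorem 1.** Consider the system (2) and a filter (4). Suppose that

(i) Assumption 1 holds with gain $L$;

(ii) the filter is safe;

(iii) $k<p(p+3)/2$.

Then

$$
E(t)\ge\frac1{216L^2}\qquad\text{for every }t\ge0.
$$

In particular, the filter is not uniformly exact.

*Proof.* Fix $n$ with $t_n\ge t$, and let $e^0$ be the probing signal whose test directions are all zero. The pairs $(X,\xi)$, with $X\in\mathbb R^{p\times p}$ symmetric and $\xi\in\mathbb R^p$, form a space of dimension $p(p+3)/2$. To each point of the sphere $\|X\|+\|\xi\|=1$, assign the value $z(t_n)$ in the run with

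$$
\theta=\xi,\qquad w=(X+\|\xi\|I)_+\,e^0 .
$$

This map is continuous by Lemma 1(i). The Borsuk–Ulam theorem gives a point $(X,\xi)$ for which the runs of $(\xi,A^+e^0)$ and $(-\xi,A^-e^0)$ have the same $z(t_n)$, where

$$
A^\pm=(\pm X+\|\xi\|I)_+ ,\qquad \|A^\pm\|\le1.
$$

In both runs, $h(t_n)\in[0,E(t)]$.

We claim that, after exchanging the two antipodes if necessary, there are a unit vector $v$ and a parameter $\theta'$ with

$$
\|\theta'\|\le1,\qquad \theta'^\top A^-=-\xi^\top A^-,\qquad (\xi-\theta')^\top A^+v\ge\tfrac12 . \tag{5}
$$

Suppose first that $\|\xi\|\le1/2$. We may assume that $\|X\|$ is an eigenvalue of $X$. Choose a corresponding unit eigenvector $v$ with $\xi^\top v\ge0$. Since $\|X\|\ge\|\xi\|$, we have $A^+v=v$ and $A^-v=0$. Then $\theta'=-\xi-v/2$ satisfies (5).

Suppose next that $\|\xi\|>1/2$. We may assume that $\xi^\top X\xi\ge0$. Take $v=\xi/\|\xi\|$ and $\theta'=-\xi$. Since $A^+\succeq X+\|\xi\|I$,

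$$
(\xi-\theta')^\top A^+v=\frac{2\xi^\top A^+\xi}{\|\xi\|}\ge2\|\xi\|^2>\tfrac12 .
$$

This proves the claim.

Let $e$ be obtained from $e^0$ by setting $v_n=v$, and let $(z,h)$ be the run of $(\xi,A^+e)$. Let $(z',h')$ be the run with parameter $\theta'$ whose regressor is $A^-e^0$ up to $t_n$ and $A^+e$ afterwards. This regressor is in $\mathscr W$, because both pieces vanish at $t_n$.

By (5) and Lemma 1(i), the second run coincides with that of $(-\xi,A^-e^0)$ up to $t_n$. Therefore $z(t_n)=z'(t_n)$ and $|h(t_n)-h'(t_n)|\le E(t)$. After $t_n$, safety gives $h'\ge0$, and $A^+e\in\mathscr W_T$ gives $h\le E(t)$. Lemma 1(ii) with $d=A^+v$ now yields $\frac12\le54L^2\cdot2E(t)$. ∎

**Remark 2.** The dependence on $L$ is sharp. Consider the first-order disturbance observer (see [18] for such safety filters)

$$
\dot z=-Lz+y,\qquad z(0)=0,\qquad u=L^{-1}-L(z+h).
$$

It has gain $L$. Since $y(0)=0$ and $|\dot y|\le1$, we have $|y-Lz|\le1/L$, and so

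$$
0\le h(t)\le h_0e^{-Lt}+2/L^2 .
$$

Thus, at a fixed gain, raising the order from $1$ to $p(p+3)/2-1$ improves the best possible $\lim_{t\to\infty}E(t)$ by a factor of at most $432$, for every $p$.

The gain bound cannot be omitted. The memoryless filter $u=1-(1+t)h$ is safe and has $E(t)\to0$.

### 3.2 A Singularity-Free Filter of Minimal Order

We give the construction for the general system (1), including an uncertain input matrix. Collect all $p$ parameters of $f_\theta$ and $g_\lambda$ in one vector $\theta$, scaled so that $\|\theta\|\le1$. If $h_xf_u\equiv0$, then

$$
\dot h+\gamma h=\alpha(x,u)+\theta^\top\phi(x,u),
$$

where $\alpha,\phi$ are known and affine in $u$. With $y=\dot h+\gamma h-\alpha$, the RLS equations are

$$
\dot{\hat\theta}=P\phi\,(y-\phi^\top\hat\theta),\qquad \dot P=-P\phi\phi^\top P,\qquad \hat\theta(0)=0,\quad P(0)=I. \tag{6}
$$

They have order $p(p+3)/2$. We correct the nominal input along the direction $h_{x_2}^\top$ used in [10]. For a constant $b>0$, define

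$$
u[s]=u_d+\frac{s\,h_{x_2}^\top}{b\|h_{x_2}\|^2},\qquad
\underline\Psi(s)=\big(\alpha+\hat\theta^\top\phi-\|P\phi\|\big)\big|_{u=u[s]},
$$

and apply

$$
u=u[\hat s],\qquad \hat s=\min_{s\ge0}\big\{s+(-\underline\Psi(s))_+\big\}. \tag{7}
$$

Here $\hat s$ is the optimal value of a scalar convex program that is always feasible. Let $s^*$ be the least $s\ge0$ for which $u[s]$ satisfies the true CBF inequality. For a single input, $u[s^*]$ is the solution of the true CBF-QP.

**Theorem 2.** Consider the system (1) with the filter (6)–(7). Suppose that

(i) the functions in (1), $h_x$ and $u_d$ are locally Lipschitz in $x$, and $h_xf_u\equiv0$;

(ii) on a neighborhood of $\mathscr C$, $h_{x_2}\ne0$ and $h_{x_2}(g+g_\lambda)h_{x_2}^\top\ge b\|h_{x_2}\|^2$;

(iii) $\|\theta\|\le1$ and $x(0)\in\mathscr C$.

Then the feedback is locally Lipschitz. On the maximal interval of existence, $h(x(t))\ge0$ and

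$$
0\le\hat s-s^*\le2\|P\phi\|,\qquad \int(\hat s-s^*)^2\,dt\le4p .
$$

*Proof.* The minimum in (7) can be restricted to $s\le(-\underline\Psi(0))_+$, which is locally bounded. Hence $\hat s$ is locally a minimum of uniformly Lipschitz functions.

Since $\frac d{dt}P^{-1}=\phi\phi^\top$, we have $0\prec P\preceq I$. Both $\theta-\hat\theta$ and $P\theta$ solve $\dot\eta=-P\phi\phi^\top\eta$ with initial value $\theta$. Thus $\theta-\hat\theta=P\theta$, a standard identity that is also the basis of [7].

Let $\Psi(s)$ be the true value of $\dot h+\gamma h$ under $u[s]$. Then

$$
\underline\Psi(s)\le\Psi(s)\le\underline\Psi(s)+2\|P\phi(x,u[s])\| .
$$

By (ii), $\Psi$ is affine with slope at least one. For every $s\ge0$, it follows that

$$
\Psi\big(s+(-\underline\Psi(s))_+\big)\ge\Psi(s)+(-\Psi(s))_+\ge0 .
$$

Hence $\hat s\ge s^*$, and the system is safe.

If $\hat s>s^*$, then $\underline\Psi(\hat s)\le0$, since otherwise a slightly smaller $s$ would have objective value $s<\hat s$. In this case

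$$
\hat s-s^*\le\Psi(\hat s)-\Psi(s^*)\le\Psi(\hat s)\le2\|P\phi\| .
$$

The integral bound follows from $\frac d{dt}\operatorname{tr}P=-\|P\phi\|^2$. ∎

**Corollary 1.** Under Assumption 1, the least order of a safe and uniformly exact filter for (2) is $p(p+3)/2$. It is attained with gain $4$, and with $0\le u-u^*\le2\sqrt{T/t}$ for all $w\in\mathscr W_T$ and $t>0$.

*Proof.* The lower bound is Theorem 1. For (2), we have $\phi=w$, $b=1$ and $\|\hat\theta\|=\|(I-P)\theta\|\le1$. The control (7) becomes

$$
u=-h-\hat\theta^\top w+\|Pw\| .
$$

All states are bounded, so solutions are global. On the set $0\preceq P\preceq I$, $\|\hat\theta\|\le1$, the increments of the two right-hand sides in (6) are at most $2\|\Delta P\|+\|\Delta\hat\theta\|+|\Delta y|$ and $2\|\Delta P\|$. The increment of $u$ is at most $|\Delta h|+\|\Delta\hat\theta\|+\|\Delta P\|$. Assumption 1 therefore holds with $L=4$ and the norm $\|\hat\theta\|+\|P\|$.

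For $w=Ae\in\mathscr W_T$ and $j=\lfloor t/T\rfloor$, we have $P(t)^{-1}\succeq I+jAA^\top$. Consequently,

$$
\|Pw\|^2\le w^\top Pw\le\|A^\top(I+jAA^\top)^{-1}A\|\le\frac1{1+j}\le\frac Tt .
$$

Since $u-u^*=\hat s-s^*$, Theorem 2 completes the proof. ∎

### 3.3 Two Variations

The first variation shows that the quadratic order is caused by the safety requirement.

**Proposition 1.** Under Assumption 1, the least order of a uniformly exact filter for (2), not required to be safe, is $p$.

*Proof.* Let $k<p$ and take $w=e^0$. For each $n$, the Borsuk–Ulam theorem gives a unit vector $\theta$ such that the runs with parameters $\pm\theta$ have the same $z(t_n)$. Set $v_n=\theta$ in both runs. Lemma 1(ii) gives $2\le54L^2\cdot4E(t_n)$, so $E$ does not tend to zero.

For the upper bound, use

$$
\dot{\hat\theta}=w(y-w^\top\hat\theta),\qquad \hat\theta(0)=0,\qquad u=-h-\hat\theta^\top w .
$$

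This filter has gain $1$. The error $\tilde\theta=\theta-\hat\theta$ satisfies $\dot{\tilde\theta}=-ww^\top\tilde\theta$, $\|\tilde\theta\|\le1$ and $u-u^*=\tilde\theta^\top w$.

Suppose that $|\tilde\theta^\top w|\ge\delta>0$ along a sequence of runs with $w\in\mathscr W_T$, at times tending to infinity. Shift those times to zero and apply the Arzelà–Ascoli theorem. The limit is a bounded solution on $(-\infty,0]$ with $w=Ae$, $e$ persistently exciting, and $|\tilde\theta(0)^\top w(0)|\ge\delta$.

A gradient error equation with a bounded, persistently exciting regressor is uniformly exponentially stable [19]. This applies to the projection of $\tilde\theta$ on the range of $A$. That projection is bounded on $(-\infty,0]$, so it is zero. This contradicts $\tilde\theta(0)^\top w(0)\ne0$. ∎

The second variation places all the uncertainty in the input coefficient:

$$
\dot h=-1+\big(1+\tfrac12\theta^\top w\big)u,\qquad
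y=\tfrac12\theta^\top w\,u,\qquad
u^*=\frac{1-h}{1+\frac12\theta^\top w}. \tag{8}
$$

The definitions of Section 2.3 are retained, now with $y\in\mathbb R$.

**Proposition 2.** Under Assumption 1, every safe and uniformly exact filter for (8) has order at least $p(p+3)/2$.

*Proof.* For two runs,

$$
y-y'=\tfrac12(\theta^\top w-\theta'^\top w')u+\tfrac12\theta'^\top w'(u-u').
$$

The input of a fixed run is bounded on compact intervals, so the proof of Lemma 1(i) still applies. Also, $\dot h+h=(1+\frac12\theta^\top w)(u-u^*)$. Uniform exactness therefore gives $E(t)\to0$, and $u\in[1/3,3]$ on all runs with $w\in\mathscr W_T$ once $t$ is large.

Use the notation of Lemma 1(ii) and its proof, with such a run as the first run. The displayed identity gives

$$
N(s)\le\big(N(0)+\tfrac32\sigma s^2\big)e^{3Ls},\qquad
\dot\Delta\ge\tfrac16\sigma s-\tfrac32LN .
$$

With $\tau=1/(36L)$, we obtain $N(s)\le2N(0)+3\sigma s^2$ on $[0,\tau]$, and hence

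$$
\Delta(\tau)\ge\sigma\tau^2/24-2N(0).
$$

If $k<p(p+3)/2$, the construction in Theorem 1 gives $\sigma\ge1/2$ and $N(0),\Delta(\tau)\le E(t)$. Thus $E(t)\ge\tau^2/144$ for all large $t$, a contradiction. ∎

## 4. Reducing the Order via Averaged Exactness

Exactness on average requires no uniformity, and it allows the filter to forget and relearn. The least order remains quadratic, but its leading coefficient is halved. Let

$$
D=\lfloor(p+1)^2/4\rfloor=\max_{0\le r\le p}r(p+1-r).
$$

**Theorem 3.** Consider the system (2) and a filter (4). Suppose that (i) Assumption 1 holds with $\mathscr Z$ bounded, and (ii) the filter is safe and exact on average. Then $k\ge D$.

*Proof.* Let $r=\lceil p/2\rceil$. Consider pairs $\pi=(M,\eta)\in\mathbb R^{(p-r)\times r}\times\mathbb R^r$ with $\|M\|\le1$ and $\|\eta\|\le1/2$. They form a convex body of dimension $D$. Define

$$
A_\pi=\frac12\begin{pmatrix}I_r&0\\M&0\end{pmatrix},\qquad
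\theta_\pi=\begin{pmatrix}\eta\\0\end{pmatrix}.
$$

For small $\delta$, there is a finite family $\mathscr F$ of at least $c\delta^{-D}$ pairs such that distinct members satisfy $\max\{\|M-M'\|,\|\eta-\eta'\|\}\ge\delta$. Set $\rho=\delta/(648L^2)$. The possible values of $z$ are covered by at most $C\delta^{-k}$ sets of $|\cdot|_*$-diameter at most $\rho$. The positive constants $c,C$ do not depend on $\delta$. Suppose that $k<D$, and fix $\delta$ so small that $c\delta^{-D}>C\delta^{-k}$.

We construct one probing signal $e$ inductively. Write $(z_\pi,h_\pi)$ for the run of $(\theta_\pi,A_\pi e)$. Once $v_0,\dots,v_{n-1}$ are chosen, these runs are determined up to $t_n$. Two distinct members $\pi,\pi'\in\mathscr F$ satisfy $|z_\pi(t_n)-z_{\pi'}(t_n)|_*\le\rho$.

By separation, there are a unit vector $v\in\mathbb R^r$ and a vector $\beta\in\mathbb R^{p-r}$ with $\|\beta\|\le1/3$ such that

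$$
(\eta-\eta')^\top v+\beta^\top(M'-M)v\ge\delta/3 .
$$

Set $v_n=(v,0)$ and $\theta'=(\eta'-M'^\top\beta,\ \beta)$. Then

$$
\|\theta'\|^2\le\tfrac{25}{36}+\tfrac19<1,\qquad
\theta'^\top A_{\pi'}=\theta_{\pi'}^\top A_{\pi'},\qquad
(\theta_\pi-\theta')^\top A_\pi v_n\ge\delta/6 .
$$

The run with parameter $\theta'$ and regressor $A_{\pi'}e$ coincides with $(z_{\pi'},h_{\pi'})$ up to $t_n$. Continue it with the regressor $A_\pi e$. It is safe, so Lemma 1(ii) gives

$$
\delta/6\le54L^2\big(h_\pi(t_n+\tau)+h_\pi(t_n)+h_{\pi'}(t_n)+\rho\big).
$$

The three values of $h$ therefore sum to at least $\rho$. Hence $H=\sum_{\pi\in\mathscr F}h_\pi\ge0$ reaches $\rho/2$ in every round. Since rounds have length at least one,

$$
\int_{t_n}^{t_{n+1}}\big(H+|\dot H|\big)\ge\rho/2\qquad\text{for every }n. \tag{9}
$$

On the other hand, exactness on average and (3) give $\int_0^t|\dot h_\pi+h_\pi|=o(t)$. Since $h_\pi\ge0$, this implies $\int_0^th_\pi=o(t)$, and then $\int_0^t|\dot h_\pi|=o(t)$. Summing over the finite family $\mathscr F$ contradicts (9). ∎

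The next theorem shows that this bound is sharp up to a linear term.

**Theorem 4.** For the system (2), there is a safe time-varying filter of order $D+2p+2$ that satisfies Assumption 1 with $\mathscr Z$ bounded, and for which $t^{-1}\int_0^t|u-u^*|\to0$ uniformly over $\theta$ and all $w\in\mathscr W$.

*Proof.* Let $a=(w,-y)$ and $\vartheta=(\theta,1)$. Then $\vartheta^\top a=0$, both vectors have norm at most $2$, and $a$ is 2-Lipschitz in time. The filter searches, with one counter per dimension, for a subspace that nearly contains the recent values of $a$. It uses a subspace only after the search one dimension lower has failed.

*Step 1: Construction.* Let $\mathbb G_r$ be the set of orthogonal projectors of rank $r$ on $\mathbb R^{p+1}$, for $0\le r\le p$. It is a compact manifold of dimension $r(p+1-r)\le D$. The union of these sets is covered by finitely many Lipschitz images of closed $D$-dimensional balls. Place these balls disjointly in the unit ball and extend the map entrywise. This gives a Lipschitz matrix-valued map $\Gamma$ on $\mathbb R^D$ that takes the unit ball onto a set containing every $\mathbb G_r$.

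Fix $\epsilon\in(0,1]$ and set $\rho_r=\epsilon(\epsilon/12)^r$. For a sufficiently large $J$, choose projectors $Q_{r,j}$, $1\le j<J$, that are $(\rho_r/4)$-dense in $\mathbb G_r$, with repetitions allowed. Write $Q_{r,j}=\Gamma(\zeta_{r,j})$ with $\|\zeta_{r,j}\|\le1$. Put $\delta=\min\{\rho_p,1/(4J)\}$ and $\mu=\delta^2/6$. For $c\in[0,1]$, define

$$
\kappa_r(c,a)=\min\Big\{1-c,\ \min_{1\le j<J}\big[\,|c-j/J|+(\|a-Q_{r,j}a\|-\rho_r)_+\big]\Big\}.
$$

The state consists of counters $c_0,\dots,c_p$, monitors $m_1,\dots,m_p$, a register $\zeta\in\mathbb R^D$ and a flag $q$. These $D+2p+2$ variables start at zero. Set $m_0\equiv0$. For $0\le r\le p$ and $1\le j<J$, define

$$
\begin{aligned}
C_{r,j}&=\{(c,m):\ c_i\ge1-\delta\ \ (i<r),\ \ |c_r-j/J|\le\delta,\ \ m_r\le\mu/2\},\\
O_{r,j}&=\{(c,m):\ c_i>1-2\delta\ \ (i<r),\ \ |c_r-j/J|<2\delta,\ \ m_r<\mu\}.
\end{aligned}
$$

The sets $O_{r,j}$ are pairwise disjoint. Choose Lipschitz functions $\chi_{r,j}$ with values in $[0,1]$ that equal one on $C_{r,j}$ and vanish outside $O_{r,j}$. Let

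$$
\Phi=\sum_{r,j}\big(\min\{1,2\chi_{r,j}\}\,\zeta_{r,j},\ (2\chi_{r,j}-1)_+\big).
$$

Choose an integer $R\ge4(p+1)/(\mu\epsilon)$. An *epoch* consists of $R^{p+1}$ equal blocks. For $0\le r\le p+1$, it is partitioned into *$r$-periods* of $R^r$ consecutive blocks. Each block has three phases, in which all states not mentioned stay constant.

- *Erase*, of length $B$. Set $\dot\zeta=-\zeta$ and $\dot q=-q$. Set $\dot m_r=-m_r$ if the block begins an $r$-period, and $\dot c_r=-c_r$ if it begins an $(r+1)$-period.
- *Load*, of length $B$. Set $(\dot\zeta,\dot q)=\Phi(c,m)/B$.
- *Work*, of length $B/\epsilon$. Set $\dot c_r=\kappa_r(c_r,a)$ for all $r$, and $\dot m_r=\kappa_r(c_r,a)$ for $r\ge1$.

In the first two phases, apply $u=1-h$. In the work phase, apply

$$
u=-h-\ell+4\epsilon,\qquad
\ell=\min_{\|\theta'\|\le1}\big\{\theta'^\top w+2\|q\Gamma(\zeta)\vartheta'\|\big\},\qquad \vartheta'=(\theta',1).
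$$

Choose $B\ge\max\{1,\operatorname{Lip}\Phi\}$ with $2e^{-B}\le\mu/4$. The counters stay in $[0,1]$. Between erasures, each of $m_r,\|\zeta\|,q$ increases by at most one, so all of them stay below $2$. Erasure therefore leaves a residual of at most $2e^{-B}$. Enlarge $B$ so that, after loading, $q\Gamma(\zeta)$ is within $\epsilon/2$ of its value at $(\zeta,q)=\Phi(c,m)$.

On this bounded state set, $F$ and $K$ are Lipschitz in $(z,h,w,y)$, with constants independent of $\epsilon$.

*Step 2: Two properties of the counters.*

(a) Let $S$ be the union of the first several work phases of an $r$-period. If $\int_S\kappa_r<\mu$, there is a single $j\in\{1,\dots,J\}$ such that $|c_r-j/J|<\delta$ on $S$. If $j<J$, then also $\|a-Q_{r,j}a\|\le2\rho_r$ on $S$.

Indeed, $\kappa_r$ is 3-Lipschitz in time on each work phase. A value of at least $\delta$ would contribute at least $\delta^2/6$ to the integral. Thus $\kappa_r<\delta$ on $S$. The assertion follows from the definition of $\kappa_r$, because $c_r$ is continuous and is constant between these work phases.

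(b) Suppose that some $Q'\in\mathbb G_r$ satisfies $\|a-Q'a\|\le\rho_r/2$ in all work phases since $c_r$ was last erased. Then $c_r\le1-1/J$.

Indeed, by density, some $j<J$ has $\kappa_r(j/J,a)=0$ throughout those phases. The counter starts below $1/J$, and by uniqueness it cannot cross this equilibrium.

Taking $Q'$ to be the projector onto $\vartheta^\perp$ shows that $c_p\le1-1/J$ from the first erasure of the epoch onward.

*Step 3: Safety.* Suppose that $(c,m)\in O_{r,j}$ during a load phase, and write $Q=Q_{r,j}$. We claim that $\|Q\vartheta\|\le\epsilon$. This is clear for $r=0$.

For $r\ge1$, let $S$ be the union of the work phases since $m_r$ and $c_{r-1}$ were last erased, which happens simultaneously. Since $\int_S\kappa_r\le m_r<\mu$ and $3\delta<1/J$, property (a) gives $\|a-Qa\|\le2\rho_r$ on $S$.

Suppose that $\|Q\vartheta\|>\epsilon$. Set $\nu=Q\vartheta/\|Q\vartheta\|$ and $Q'=Q-\nu\nu^\top\in\mathbb G_{r-1}$. On $S$,

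$$
|\nu^\top a|=\frac{|\vartheta^\top(Qa-a)|}{\|Q\vartheta\|}\le\frac{4\rho_r}\epsilon,\qquad
\|a-Q'a\|\le\frac{6\rho_r}\epsilon=\frac{\rho_{r-1}}2 .
$$

Property (b), which also holds when $S$ is empty, contradicts $c_{r-1}>1-2\delta$. This proves the claim.

At $(\zeta,q)=\Phi(c,m)$, the matrix $q\Gamma(\zeta)$ is either zero or a multiple of such a $Q$ by a number in $[0,1]$. Allowing for the residual gives $\|q\Gamma(\zeta)\vartheta\|\le2\epsilon$ in every work phase. Hence $-1\le\ell\le y+4\epsilon$, and

$$
0\le u-u^*=y-\ell+4\epsilon\le6 .
$$

In the other phases, $0\le u-u^*\le2$. By (3), $0\le h\le\max\{h_0,6\}$.

*Step 4: Average excess input.* Call an $r$-period *quiet* if the integral of $\kappa_r$ over its work phases is less than $\mu/4$. Since $c_r$ increases by at most one in an $(r+1)$-period, at most $4/\mu$ of the $R$ constituent $r$-periods are not quiet. Call a block *good* if its $r$-period is quiet for every $0\le r\le p$. The fraction of blocks that are not good is at most $4(p+1)/(\mu R)\le\epsilon$.

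In the load and work phases of a good block, (a) places each $c_r$ within $\delta$ of some $j_r/J$, and $m_r\le\mu/2$. Also $j_p<J$. Let $r$ be the least index with $j_r<J$, and put $Q=Q_{r,j_r}$. Then $(c,m)\in C_{r,j_r}$ during loading. In the work phase, we thus have $\|q\Gamma(\zeta)-Q\|\le\epsilon/2$ and $\|a-Qa\|\le2\epsilon$. For every $\|\theta'\|\le1$,

$$
\theta'^\top w-y=(Q\vartheta')^\top a+\vartheta'^\top(a-Qa)
\ge-2\|q\Gamma(\zeta)\vartheta'\|-6\epsilon .
$$

Therefore $\ell\ge y-6\epsilon$ and $u-u^*\le10\epsilon$.

Erasing and loading occupy a fraction at most $2\epsilon$ of the epoch. The average of $u-u^*$ over the epoch is thus at most $10\epsilon+6\epsilon+4\epsilon=20\epsilon$.

Finally, let $H_i$ be the length of an epoch with $\epsilon=1/i$. For $i=1,2,\dots$, run this epoch at least once, and repeat it until the elapsed time exceeds $iH_{i+1}$. The estimates apply to every epoch, since each begins by erasing all states. The unfinished epoch occupies a vanishing fraction of the elapsed time, so the average tends to zero uniformly. ∎

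**Remark 3.** For $p\ge6$, the order in Theorem 4 is smaller than that of RLS. The construction serves to show that Theorem 3 is sharp to leading order. Its epochs are far too long for practical use.

## 5. Examples

The two examples below are evaluated in closed form.

**Example 1.** Let $p=2$, $\theta=0$ and $w=v\sin t$, where $v=(1,1)^\top/\sqrt2$. The parameters consistent with the data form the diameter of the unit disc perpendicular to $v$. Every coordinate box containing this segment contains $[-1/\sqrt2,1/\sqrt2]^2$. A filter that enforces the CBF inequality over valid componentwise parameter bounds therefore has

$$
u-u^*\ge|\sin t|
$$

for all time, however much data it collects. The filter of Corollary 1 stores the explored direction in $P$, and it gives

$$
u-u^*=\frac{|\sin t|}{1+t/2-\sin(2t)/4}.
$$

**Example 2.** Let $p=100$ in (2), under Assumption 1. Safety needs no ODE, and uniform exactness needs $100$. Safety with exactness on average and bounded state needs between $2550$ and $2752$. Safety with uniform exactness needs exactly $5150$. With $5149$ ODEs, the lower bound $1/(216L^2)$ still applies, just as it does with two scalar adaptive laws.

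## 6. Conclusion

For the benchmark (2) and filters of bounded gain, the RLS filter has the least order among safe filters that converge uniformly to the true CBF-QP. With bounded state and convergence on average, the least order is $p^2/4+O(p)$. In this setting, a number of adaptive laws independent of $p$ cannot give both safety and vanishing conservatism for large $p$.

The lower bounds use an exogenous regressor that ranges over a $p$-dimensional ball. The least order may be smaller when the regressor lies on a low-dimensional set, or when the controller can excite it. These cases, and the linear term in Problem 1(b), remain open.

## Appendix

**Lemma 1.** Consider the system (2) under Assumption 1.

(i) Each run is unique. Its value at time $t$ is determined by $w$ and $\theta^\top w$ on $[0,t]$. This value is continuous in $(\theta,w)$ with respect to uniform convergence on $[0,t]$.

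(ii) Let $(z,h)$ and $(z',h')$ be the runs of $(\theta,w)$ and $(\theta',w')$. Suppose that $w(t_*+s)=w'(t_*+s)=sd$ for $0\le s\le1$, and that $\sigma=(\theta-\theta')^\top d\ge0$. Then, with $\tau=1/(3L)$,

$$
\sigma\le54L^2\Big[\big(h(t_*+\tau)-h'(t_*+\tau)\big)_++|h(t_*)-h'(t_*)|+|z(t_*)-z'(t_*)|_*\Big].
$$

*Proof.* (i) For two runs, let $N=|z-z'|_*+|h-h'|$. Assumption 1 gives

$$
N(t)\le\int_0^t\big(2LN+2|y-y'|+\omega\big),
$$

where $\omega$ is the sum of the norms of the changes in $F$ and $K$ when $w$ is replaced by $w'$ along the first run. If $(w,y)=(w',y')$, Gronwall's inequality gives $N=0$. If $(\theta',w')\to(\theta,w)$, then $\omega$ and $y-y'$ tend to zero uniformly on $[0,t]$, and Gronwall's inequality gives $N\to0$.

(ii) Measure time from $t_*$, and put $\Delta=h-h'$. Since $y-y'=\sigma s$,

$$
N(s)\le N(0)+\sigma s^2+2L\int_0^sN .
$$

As $e^{2L\tau}<2$, Gronwall's inequality gives $N(s)\le2(N(0)+\sigma s^2)$ on $[0,\tau]$. Moreover, $\dot\Delta\ge\sigma s-LN$. Integration yields

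$$
\Delta(\tau)\ge-N(0)+\frac{\sigma\tau^2}2-2L\Big(N(0)\tau+\frac{\sigma\tau^3}3\Big)
=\frac{5\sigma}{162L^2}-\frac53N(0).
$$

Hence $\sigma\le54L^2\big(\Delta(\tau)_++N(0)\big)$. ∎
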